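# Blind unmixing of exchangeable abundances: exact identifiability and, for ten or more endmembers, a contrast without false maxima

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear mixtures of $P\ge3$ affinely independent endmembers in Gaussian noise, when the abundances sum to one and their joint law is exchangeable but otherwise unknown. We determine exactly when the mixing matrix is identifiable, up to a permutation and one common dilation of either sign. Identifiability fails if the whitened signal is spherical. Apart from this, it fails only for $P=3,5,8,9$, and precisely when the whitened signal has the symmetry of a regular $3r$-gon ($r\ge2$) or of the root system $H_4$, $E_7$ or $E_8$, respectively. For $P\ge10$, known noise covariance and any non-spherical exchangeable law, we construct a quartic contrast whose local maxima are exactly the sources, up to sign. It is computed from the first non-spherical cumulant, whatever its order. The construction rests on a property of spherical harmonics: in dimension at least nine, the square of a mirror-symmetric harmonic of degree $k\ge7$ has a nonzero component of degree strictly between $0$ and $k$. This is false in dimension eight.

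**Keywords:** Blind source separation; Dependent component analysis; Exchangeability; Reflection groups; Spectral unmixing

## 0. Introduction

A pixel of a hyperspectral image usually covers several materials, called endmembers. In the linear model, its spectrum is a combination of their spectra, weighted by their fractional abundances. Blind unmixing seeks both spectra and abundances from the image alone. Abundances sum to one and are therefore dependent, so the identifiability theorem of independent component analysis (ICA) [1] does not apply.

Caiafa, Salerno, Proto and Fiumi [2] proposed to extract abundances by locally maximizing an $L^2$ measure of non-Gaussianity (MaxNG). They showed that the sources are stationary points of this measure when their pairwise conditional expectations are linear, and Caiafa [3] treated further objective functions. The synthetic sources of [2] are i.i.d. weights divided by their sum. They have linear conditional expectations because they are exchangeable. Stationarity, however, does not distinguish a source from a false solution. We therefore ask: *does exchangeability alone determine the sources, and can they then be found by local maximization?*

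The closest earlier results make other assumptions. Third-order moments recover a simplex under uniform [4], Dirichlet [5] and suitable normalized infinitely divisible [6] weights. Clustering [7] and likelihood [8] methods have been analyzed for symmetric Dirichlet and uniform weights, respectively. Minimum-volume methods need sufficiently pure pixels [9]. For uncorrelated sources, Mesters and Zwiernik [10] and Ribot, Seigal and Zwiernik [11] relax independence, in [11] as far as pairwise mean independence, under genericity conditions on a cumulant. Our answer covers every exchangeable law and lists all the exceptions, so it needs no parametric form, purity or genericity.

Section 1 sets up the model, and Section 2 gives the identifiability theorem. Section 3 constructs the contrast. Section 4 applies the results to the sources and the measure of [2], and Section 5 discusses limitations. The longer proofs are in the appendices.

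## 1. Exchangeable abundances: a probabilistic model

### 1.1. Mixtures and sources

The spectrum of a pixel is

$$x=\mathbf As+n. \tag{1}$$

We assume throughout that:

- $\mathbf A$ has $P\ge3$ affinely independent columns $a_1,\dots,a_P$, with mean $\bar a$;
- $s_i\ge0$, $\sum_i s_i=1$, and $s$ is not almost surely constant;
- the law of $s$ is invariant under permutations of its coordinates;
- $n$ is centered Gaussian and independent of $s$, with arbitrary covariance $R$, possibly zero.

Exchangeability gives $E[s_i\mid s_j]=(1-s_j)/(P-1)$ for $i\ne j$. Thus the separability condition of [2] holds.

### 1.2. Unavoidable ambiguities

The data are unchanged by relabeling, and by the dilation

$$s_i\mapsto \tfrac1P+\lambda\left(s_i-\tfrac1P\right),\qquad a_i\mapsto\bar a+\lambda^{-1}(a_i-\bar a). \tag{2}$$

This preserves our assumptions for all small $\lambda\neq0$, of either sign. Fixing $\lambda$ requires side information, such as a control pixel.

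**Definition 1.** A *solution* is a mixing matrix that, with some sources and noise as in Section 1.1, produces the law of $x$. Solutions related by a permutation and (2) are counted as one. The model is *identifiable* if there is exactly one solution.

### 1.3. Notation and whitening

Put $d=P-1$. Let $W$ be a $d$-row whitening matrix formed from the nonzero eigenpairs of $\operatorname{Cov}(x)-R$, and let

$$y=W(\mathbf As-\bar a)\in\mathbb R^d,\qquad v_i=\frac{W(a_i-\bar a)}{\|W(a_i-\bar a)\|}.$$

The covariance of $s$ is a positive multiple of the projector onto the hyperplane of zero-sum vectors. On that hyperplane, $W\mathbf A$ is therefore a multiple of an isometry. Consequently, the $v_i$ are the vertices of a centered regular simplex, and $v_i\cdot y$ is the source $s_i$ normalized to zero mean and unit variance.

Exchanging $s_i$ and $s_j$ acts on $y$ as the reflection with normal $v_i-v_j$. These reflections generate a group $\mathcal S\cong S_P$ of Coxeter type $A_d$. It acts irreducibly and preserves the law of $y$. Unless another group is named, *invariant* means $\mathcal S$-invariant. We call $y$ *spherical* if all of $O(d)$ preserves its law.

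## 2. Identifiability as a problem on reflection groups

Let $G$ be the closed group generated by all orthogonal reflections that preserve the law of $y$.

**Lemma 2.** *The law of $x$ determines $R$, $P$ and the law of $\mathbf As$. The solutions are in bijection with the reflection subgroups of $G$ of type $A_d$.*

**Theorem 3.** *Under the assumptions of Section 1.1, with $R$ unknown, the model is identifiable except in the following cases. Each of them occurs.*

| $P$ | Group $G$ | Number of solutions |
|---|---|---|
| any | $O(d)$ | infinite |
| 3 | dihedral $I_2(3r)$, $r\ge2$ | $r$ |
| 5 | $H_4$ | 60 |
| 8 | $E_7$ | 36 |
| 9 | $E_8$ | 960 |

*In particular, for $P\notin\{3,5,8,9\}$, the model is identifiable if and only if $y$ is not spherical.*

**Proofs.** See Appendix A.

The proof uses a theorem of Eaton and Perlman [12] and the classification of finite reflection groups and their reflection subgroups [13,14]. It provides no way of finding the sources, which is our next task.

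## 3. A contrast without false maxima

### 3.1. The target quartic

A *harmonic of degree $k$* is a homogeneous harmonic polynomial of that degree, regarded as a function on the unit sphere. Every polynomial on the sphere is uniquely a sum of harmonics. Set

$$q(v)=\sum_{i=1}^P(v_i\cdot v)^4 .$$

Invariant polynomials are generated by the power sums of the $v_i\cdot v$, and the first power sum vanishes. Hence there are no nonzero invariant harmonics of degree 1 or 2. Also, every invariant quartic form equals $\gamma_0+\gamma q$ on the sphere, for some constants $\gamma_0,\gamma$.

**Lemma 4.** *For $P\ge4$, the local maxima of $q$ on the sphere are exactly the $2P$ points $\pm v_i$, and they are nondegenerate. At every other critical point, the Hessian has a positive eigenvalue.*

**Proof.** See Appendix B. This is the quartic counterpart of the cubic result in [4].

It suffices, then, to compute from the data an invariant quartic with $\gamma>0$. The fourth cumulant will not always do, because its coefficient $\gamma$ can vanish. In fact, all cumulants up to any prescribed order can be spherical (Section 4.2).

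### 3.2. Harmonics of low degree

Write a harmonic of degree $k\ge2$ as $h(z)=T(z,\dots,z)$, where $T$ is a symmetric traceless tensor. Using the Frobenius norm, define the quartic form

$$C_h(v)=\|T(v,v,\cdot,\dots,\cdot)\|^2 . \tag{3}$$

**Lemma 5.** *Let $P\ge4$, and let $h\ne0$ be an invariant harmonic of degree $k>0$ with $2k<P+3$. Then $C_h=\gamma_0+\gamma q$ on the sphere, with $\gamma>0$.*

**Proof.** See Appendix B.

### 3.3. Lowering the degree

Harmonics of higher degree are handled by squaring. The next result needs only one reflection.

**Theorem 6.** *Let $d\ge9$, and let $h\ne0$ be a real harmonic of degree $k\ge7$ on $\mathbb R^d$ that is fixed by some reflection. Then $h^2$ has a nonzero harmonic component of some degree $\ell$ with $0<\ell<k$.*

**Proof.** See Appendix C.

The bound on $d$ is sharp. The first two basic invariants of $E_8$ have degrees 2 and 8 [13]. So there is an $E_8$-invariant harmonic of degree 8 on $\mathbb R^8$, and its square has no component of degree $1,\dots,7$.

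The proof is a linear programming argument in the spirit of Delsarte, Goethals and Seidel [15]. Its parity constraint resembles the shadow constraints of coding theory [16]. Finding a hidden frame through low-order covariants is also an established idea [17,18]. The difficulty here is to guarantee that the covariant is not spherical; second-order ones, for instance, always are.

### 3.4. The algorithm

Assume that $R$ is known and $y$ is not spherical. For $k\ge3$, let $\kappa_k(v)$ be the $k$th cumulant of $v\cdot Wx$. Since the noise is Gaussian, this is also the $k$th cumulant of $v\cdot y$. A bounded law is determined by its cumulants, so there is a least order $k_0$ at which $\kappa_k$ is nonconstant on the sphere.

For a nonconstant polynomial $F$ on the sphere, let $\mathcal LF$ be its nonzero harmonic component of lowest positive degree.

1. Set $h=\mathcal L\kappa_{k_0}$.
2. While $2\deg h\ge P+3$, replace $h$ by $\mathcal L(h^2)$.
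3. Return the contrast $C_h$.

**Theorem 7.** *Suppose that $R$ is known, $y$ is not spherical, and either $P\ge10$, or $P\ge4$ and $2k_0<P+3$.*

*(I) The algorithm stops after fewer than $k_0$ squarings. The local maxima of $C_h$ on the sphere are exactly $\pm v_1,\dots,\pm v_P$.*

*(II) Given the cumulants, computing $C_h$ takes a number of arithmetic operations polynomial in $\binom{d+k_0}{k_0}$.*

*(III) Let $P$ be known. Run the algorithm on $N$ i.i.d. pixels, treating harmonic components of $L^2$ norm below $N^{-1/4}$ as zero. With probability tending to one, the resulting contrast has exactly $2P$ local maxima. The corresponding separating vectors are within $O_p(N^{-1/2})$ of the vectors $\pm W^{\top}v_i$.*

**Proof.** See Appendix D.

To obtain consistent signs, choose one maximum and keep those whose inner product with it is $-1/d$. This gives the simplex $\{v_i\}$ or its negative, and hence $\mathbf A$ up to a permutation and (2). For $P\ge10$, we thus have a second proof of identifiability that uses no classification theorem.

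## 4. Examples

### 4.1. Normalized i.i.d. weights

**Corollary 8.** *The model is identifiable in each of the following cases.*

*(I) $P\ge4$, and $y$ and $-y$ have different laws. This holds, for example, if $s_1>2/P$ with positive probability.*

*(II) $P\ge3$ and $s_i=w_i/\sum_jw_j$, where the $w_i$ are i.i.d., positive, bounded and nonconstant, as in data set A of [2].*

**Proof.** The groups $O(d)$, $H_4$, $E_7$ and $E_8$ contain $-I$. Moreover, symmetry of $s_1$ about $1/P$ forces $s_1\le2/P$. This proves (I).

For (II), let $a<b$ be the endpoints of the support of $w_1$. The largest deviations of $s_1$ above and below $1/P$ are

$$\frac{d(b-a)}{P(b+da)}\qquad\text{and}\qquad\frac{d(b-a)}{P(a+db)}.$$

They differ, so $-I\notin G$. Only $I_2(3r)$ with odd $r\ge3$ remains to be excluded. For $P=3$, the convex hull of the support of $s$ is spanned by the normalized corners of $[a,b]^3$ that lie off the diagonal. It has at most six vertices, so it has no rotational symmetry of order $3r\ge9$. ∎

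### 4.2. Arbitrarily high orders

Take a nonzero invariant harmonic $h$ of degree $k\ge3$; these exist in arbitrarily high degrees. For small $\varepsilon\ne0$, give $y$ a density proportional to

$$1+\varepsilon h(y)\quad\text{on the ball }\|y\|\le\sqrt{d+2}. \tag{4}$$

By orthogonality of harmonics, its moments of order below $k$ are those of the uniform ball. In particular, its covariance is $I$. Its moment of order $k$ is not spherical, so $k_0=k$. For small $\eta>0$, the variables $s_i=1/P+\eta\,v_i\cdot y$ are exchangeable abundances. No method using cumulants of bounded order can therefore cover all the laws in Theorem 7.

### 4.3. False maxima of MaxNG

The measure used in [2] is $\Gamma(v)=\int(f_v-\phi)^2$, where $f_v$ is the density of $v\cdot y$ and $\phi$ is the standard normal density. A few false maxima were observed there, mainly on small images. They can also occur, in large numbers, with unlimited noiseless data.

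**Proposition 9.** *For every even $P\ge4$, there is an identifiable exchangeable law for which $\Gamma$ has a strict local maximum in each of the $\binom P{P/2}$ directions that extract a sum of $P/2$ sources.*

**Proof.** Use (4) with $h=\mathcal Lq$, which is $q$ minus its spherical mean. The law is identifiable by Theorem 3, since $E_7$ has no invariant harmonic of degree 4.

Averaging $h$ over the orthogonal maps fixing $v$ gives $h(v)$ times a zonal harmonic. Hence $f_v=f_0+\varepsilon h(v)\psi$, with $f_0$ and $\psi$ independent of $v$. Here $\psi\ne0$, because $y$ is not spherical. It follows that

$$\Gamma(v)=\Gamma_0+2\varepsilon\beta\,h(v)+\varepsilon^2\|\psi\|^2h(v)^2,\qquad \beta=\langle f_0-\phi,\psi\rangle .$$

Choose the sign of $\varepsilon$ so that $\varepsilon\beta\le0$. Then $\Gamma$ is a strictly decreasing function of $h$ on $h<0$. By the Cauchy–Schwarz inequality, $h$ attains its negative minimum exactly where all $|v_i\cdot v|$ are equal. These are the stated directions. ∎

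## 5. Conclusion and discussion

For exchangeable abundances, non-sphericity plays the role that non-Gaussianity plays in ICA, with additional exceptions only for 3, 5, 8 and 9 endmembers. From ten endmembers on, and given the noise covariance, every identifiable model can be unmixed by local maximization of a quartic.

Exchangeability is a strong assumption. It forces equal mean abundances, which real scenes seldom have. For $P\le9$, Theorem 3 is complete, but the contrast is guaranteed only when $P\ge4$ and $2k_0<P+3$. Finally, the constants in Theorem 7(III) depend on the law and may be large when $k_0$ is large. We have not tested the algorithm numerically.

## Appendix A. Proofs of Lemma 2 and Theorem 3

### A.1. Proof of Lemma 2

Since $\mathbf As$ is bounded,

$$\log Ee^{r\,t\cdot x}=\tfrac12r^2t^\top Rt+O(r)\qquad(r\to\infty).$$

This determines $R$. Dividing characteristic functions gives the law of $\mathbf As$, whose covariance has rank $P-1$. All solutions can therefore be whitened by the same $W$.

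By Section 1.3, each solution gives a centered regular simplex whose symmetry group lies in $G$. Two solutions are equivalent exactly when their simplices agree up to sign.

Conversely, let $v_1',\dots,v_P'$ be the unit vertices of such a simplex. For small $\eta>0$, the variables $s_i'=1/P+\eta\,v_i'\cdot y$ are exchangeable abundances. The identity $\sum_i v_i'v_i'^{\top}=(P/d)I$ gives $\mathbf As=\sum_is_i'a_i'$, where

$$a_i'=\bar a+\frac d{P\eta}W^{+}v_i'$$

and $W^+$ is the pseudoinverse. So the simplex comes from a solution.

Every reflection group of type $A_d$ in $O(d)$ is the group of a centered regular simplex. It determines that simplex up to sign, because the automorphism group of the root system $A_d$ is $\{\pm I\}\times S_P$. ∎

### A.2. Proof of Theorem 3

We use three published facts.

- An infinite irreducible subgroup of $O(d)$ that is the closure of a group generated by reflections equals $O(d)$ [12].
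- The finite irreducible reflection groups have types $A_d$, $B_d$, $D_d$, $E_6$, $E_7$, $E_8$, $F_4$, $H_3$, $H_4$ and $I_2(m)$ [13].
- The groups $H_4$, $E_7$, $E_8$ contain exactly 60, 36, 960 reflection subgroups of types $A_4$, $A_7$, $A_8$, respectively [14, Tables 9, 4, 5].

The group $G$ contains $\mathcal S$, so it is irreducible. If it is infinite, then $G=O(d)$ and every centered regular simplex gives a solution. Otherwise we go through the finite list, counting subgroups of type $A_d$.

*Type $A_d$.* There is one.

*Type $I_2(m)$.* It contains $A_2=I_2(3)$ exactly when $m=3r$, and then it contains $r$ copies.

*Types $B_d$ and $D_d$, $d\ge4$.* These groups map to $S_d$ with a 2-group as kernel. Since $S_{d+1}$ has no nontrivial normal 2-subgroup, a copy of it would embed in $S_d$, which is impossible.

*Type $B_3$.* Its reflections form conjugacy classes of sizes 3 and 6. The six reflections of an $A_3$ subgroup are conjugate, so that subgroup is unique.

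*Types $H_3$, $F_4$, $E_6$.* The group $H_3\cong\mathrm{Alt}_5\times\mathbb Z_2$ has no element of order 4. The order 1152 of $F_4$ is not divisible by 5, and the order 51840 of $E_6$ is not divisible by 7. None of these groups contains $S_{d+1}$.

The remaining types are $H_4$, $E_7$ and $E_8$. Lemma 2 now gives the table.

To realize its rows, take $y$ uniform on a ball, on a regular $3r$-gon, or on the convex hull of the roots of $H_4$, $E_7$ or $E_8$. By irreducibility, it can be scaled to have covariance $I$. Define abundances as in A.1. In the last three cases, $G$ is finite and contains the named group, so the enumeration above shows that it equals that group. ∎

## Appendix B. Proofs of Lemmas 4 and 5

Put $b_i=\sqrt{d/P}\;v_i\cdot v$. This identifies the sphere with $\{\sum b_i=0,\ \sum b_i^2=1\}$, and $q$ with a positive multiple of $\sum b_i^4$.

### B.1. Proof of Lemma 4

At a critical point, all $b_i$ are roots of a cubic $g(z)=z^3-\lambda z-\mu$, whose roots sum to zero. The Hessian is a positive multiple of $\sum g'(b_i)c_i^2$, restricted to $\sum c_i=\sum b_ic_i=0$. In particular, a repeated value $b_i=b_j$ with $g'(b_i)>0$ gives the positive direction $c=e_i-e_j$.

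Suppose that $b$ takes three values $z_1>z_2>z_3$. Then $g'(z_1)$ and $g'(z_3)$ are positive, so we may assume that $z_1$ and $z_3$ each occur once. The constraint $\sum b_i=0$ gives $(P-3)z_2=0$. Up to order, $b=(1,-1,0,\dots,0)/\sqrt2$ and $\lambda=1/2$. The tangent vector $c=(1,1,-\frac2{P-2},\dots,-\frac2{P-2})$ gives the value $2-\frac2{P-2}>0$.

Suppose instead that $b$ takes two values. After changing its sign if necessary, these are $z_1>0>z_2$, with $z_1$ occurring $r\le P/2$ times. Then $z_1\ge|z_2|$ and

$$g'(z_1)=(z_1-z_2)(2z_1+z_2)>0.$$

So $r\ge2$ gives a positive direction.

The case $r=1$ corresponds to $v=\pm v_i$. Tangent vectors then have $c_i=0$, and $z_1=(P-1)|z_2|$. Since $P\ge4$, we get $g'(z_2)=(z_2-z_1)(z_1+2z_2)<0$. The Hessian is negative definite. ∎

### B.2. Proof of Lemma 5

Normalize $\|T\|=1$. The spherical mean of $v_av_bv_cv_e$, in Cartesian coordinates, is

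$$\frac{\delta_{ab}\delta_{ce}+\delta_{ac}\delta_{be}+\delta_{ae}\delta_{bc}}{d(d+2)}.$$

Since $T$ is traceless, the mean of $C_h$ is $2/(d(d+2))$. The invariant quadratic form $\|T(v,\cdot,\dots,\cdot)\|^2$ has trace 1, so it equals $1/d$ on the sphere.

Let $\alpha$ be the unit normal of a reflection in $\mathcal S$, and take it as the first basis vector. The squared entries of $T$ form a probability distribution on strings of $k$ indices. Let $\nu$ count the indices equal to 1. By the symmetry of $T$,

$$\frac{E\nu}k=\frac1d,\qquad C_h(\alpha)=\frac{E[\nu(\nu-1)]}{k(k-1)} .$$

The reflection fixes $T$, so $\nu$ is always even, and hence $\nu(\nu-1)\ge\nu$. Using $2k<d+4$, we obtain

$$C_h(\alpha)\ge\frac1{d(k-1)}>\frac2{d(d+2)} .$$

Thus $C_h=\gamma_0+\gamma q$ exceeds its mean at $\alpha$. So does $q$: at $\alpha$ we have $\sum b_i^4=1/2$, while the mean of $\sum b_i^4$ is $3(P-1)/(P(P+1))<1/2$. Therefore $\gamma>0$. ∎

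## Appendix C. Proof of Theorem 6

### C.1. Decomposition along an axis

Let $\mathcal H_k$ be the space of harmonics of degree $k$, with the $L^2$ inner product of the sphere. For a unit vector $v$, separation of variables [19, Ch. 1] gives an orthogonal decomposition

$$\mathcal H_k=\bigoplus_{j=0}^k\mathcal H_{k,j}(v).$$

The $j$th summand consists of the functions $p_j(v\cdot z)\,Y(z^\perp)$. Here $z^\perp$ is the projection of $z$ onto $v^\perp$, $Y$ is a harmonic of degree $m=k-j$ on $v^\perp$, and $p_j$ is the Gegenbauer polynomial of degree $j$ and index $m+d/2-1$. The reflection with normal $v$ acts on this summand as $(-1)^j$. Its dimension is

$$D_j=\frac{(2m+d-3)(m+1)(m+2)\cdots(m+d-4)}{(d-3)!}.$$

Consider the operator on $\mathcal H_k$ given by

$$\Lambda_v=-k-\sum_{i=1}^d\big((v\cdot z)\partial_i-z_i\,v\cdot\nabla\big)^2 .$$

It is a polynomial of degree 2 in $v$. The sum is the spherical Laplacian of $\mathbb R^d$ minus that of $v^\perp$. Hence $\Lambda_v$ acts on $\mathcal H_{k,j}(v)$ as the scalar

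$$t_j=k(k+d-3)-m(m+d-3)=j(K-j),\qquad K=2k+d-3.$$

### C.2. A sufficient condition

We claim that it is enough to find a real polynomial $Q$ with

$$2\deg Q<k,\qquad Q(t_j)\ge0\ \text{ for even } j\in[0,k],\qquad \sum_{j=0}^kD_jQ(t_j)<0. \tag{5}$$

Given such a $Q$, set

$$F(v)=\langle h,Q(\Lambda_v)h\rangle=\sum_jQ(t_j)\|h_j\|^2,$$

where $h_j$ is the component of $h$ in $\mathcal H_{k,j}(v)$. This is a polynomial in $v$ of degree less than $k$. If $v$ is the normal of a reflection fixing $h$, only even $j$ contribute, so $F(v)\ge0$.

The spherical average of $Q(\Lambda_v)$ is self-adjoint and commutes with $O(d)$. It is therefore scalar on the irreducible space $\mathcal H_k$. Taking traces shows that the mean of $F$ is

$$\|h\|^2\,\frac{\sum_jD_jQ(t_j)}{\sum_jD_j}<0.$$

So $F$ is nonconstant, and it has a nonzero harmonic component of some degree $\ell$ with $0<\ell<k$.

It remains to pass from $F$ to $h^2$. For any polynomial $g$, separation of variables gives

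$$\int h(z)^2g(v\cdot z)\,dz=\sum_j\frac{\|h_j\|^2}{Z_j}\int_{-1}^1g(\xi)\,p_j(\xi)^2(1-\xi^2)^{k-j}\,(1-\xi^2)^{(d-3)/2}d\xi,$$

where the left integral is over the sphere and the $Z_j>0$ are normalizing constants. The polynomials $p_j(\xi)^2(1-\xi^2)^{k-j}$ vanish to different orders at $\xi=1$, so they are linearly independent. We can therefore choose $g$, independently of $v$, so that the $j$th integral on the right equals $Z_jQ(t_j)$ for every $j$. Then

$$F(v)=\int h(z)^2g(v\cdot z)\,dz .$$

By the Funk–Hecke formula [19], each harmonic component of $F$ is a scalar multiple of the corresponding component of $h^2$. The degree-$\ell$ component of $h^2$ is thus nonzero, which proves the claim.

### C.3. Choice of the polynomial

Set $(c,\delta)=(6,1)$ if $k$ is odd and $(c,\delta)=(8,0)$ if $k$ is even. Let $J=\{c,c+2,\dots,k-\delta\}$ and

$$Q(t)=t\,(t-t_2)\prod_{i\in J}(t_i-t).$$

Then $2\deg Q=k-2+\delta<k$. The $t_j$ increase on $0\le j\le k$. For even $j$, the value $Q(t_j)$ is therefore positive if $4\le j<c$ and zero otherwise. Only the last condition of (5) remains.

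Since $t_i-t_j=(i-j)(K-i-j)$, we have $D_jQ(t_j)=j(j-2)U_j$, where

$$U_j=D_j\,(K-j)(K-j-2)\prod_{i\in J}(i-j)(K-i-j).$$

For odd $j\le k-2$ and $m=k-j$,

$$\frac{D_{j+2}}{D_j}=\frac{K-2j-4}{K-2j}\cdot\frac{m(m-1)}{(m+d-4)(m+d-5)}.$$

The ratio of the products over $J$ telescopes to $\frac{c-2-j}{m-\delta}\cdot\frac{m+d-5+\delta}{K-c-j}$. Hence

$$\frac{U_{j+2}}{U_j}=\frac{K-2j-4}{K-2j}\cdot\frac{K-j-4}{K-j}\cdot\frac{m-1+\delta}{m+d-4-\delta}\cdot\frac{c-2-j}{K-c-j}. \tag{6}$$

The first three factors lie in $(0,1)$. Note also that $d\ge9$ gives $K\ge2k+6$.

### C.4. The terms with $j\ge c$

The even terms vanish. Since $U_{c-1}>0$, formula (6) shows that the odd terms, if there are any, alternate in sign and start with a negative term at $j=c+1$. The ratio of successive magnitudes is at most

$$\frac{j+2}{j-2}\cdot\frac{j+2-c}{K-c-j}\le\frac{j+2}{K-c-j}\le1,$$

because $j+2\le k\le K-c-j$. These terms therefore have a nonpositive sum.

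### C.5. The terms with $j<c$

The terms $j=0,2$ vanish, and the term $j=1$ is $-U_1<0$. We must show that

$$S:=\sum_{j=3}^{c-1}j(j-2)\frac{U_j}{U_1}<1.$$

On $1\le j\le c-1$, the quantity $U_j$ is a product of positive affine functions of $j$, so it is log-concave. In this range,

$$\frac{U_j}{U_1}\le\Big(\frac{U_3}{U_1}\Big)^{(j-1)/2}\ \ (j\ge3),\qquad \frac{U_j}{U_3}\le\Big(\frac{U_5}{U_3}\Big)^{(j-3)/2}\ \ (j\ge5). \tag{7}$$

*Odd $k$.* We have $(K-6)(K-5)\le(K-1)(K-7)$. By (6),

$$\frac{U_3}{U_1}\le\frac{3(k-1)}{(K-2)(k+d-6)}\le\frac{3(k-1)}{(2k+4)(k+3)}\le\frac18 .$$

The last inequality is equivalent to $k^2-7k+18\ge0$, which always holds. By (7),

$$S\le\frac38+\frac8{8^{3/2}}+\frac{15}{64}<0.97 .$$

*Even $k$.* Now $k\ge8$ and $K\ge22$. Hence $(K-6)(K-5)\le(K-1)(K-9)$ and $(K-10)(K-7)\le(K-3)(K-11)$. By (6),

$$\frac{U_3}{U_1}\le\frac{5(k-2)}{(K-2)(k+d-5)}\le\frac{5(k-2)}{(2k+4)(k+4)}\le\frac18,$$

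$$\frac{U_5}{U_3}\le\frac{3(k-4)}{(K-6)(k+d-7)}\le\frac{3(k-4)}{2k(k+2)}\le\frac1{13}.$$

The two final inequalities are equivalent to $(k-6)(k-8)\ge0$ and $2k^2-35k+156\ge0$. The latter quadratic has negative discriminant. By (7),

$$S\le\frac18\Big(3+\sqrt8+\frac{15}{13}+\frac{24}{13^{3/2}}+\frac{35}{169}\Big)<0.97 .$$

This establishes (5) and proves the theorem. ∎

In the excluded case $d=k=8$, the nonzero terms of the sum in (5) are $5040$ times $-7524,\ 3240,\ 2652,\ 1232,\ 351,\ 49$. They add up to exactly zero, so the $E_8$ counterexample lies on the boundary of this argument.

## Appendix D. Proof of Theorem 7

(I) Cumulants of $y$ are invariant, and squaring and harmonic projection preserve invariance. So every $h$ produced is a nonzero invariant harmonic of positive degree. If $2k_0<P+3$, the loop is not entered. If $P\ge10$, it is entered only when $\deg h\ge7$, and Theorem 6 shows that the degree then drops. On exit, Lemmas 5 and 4 apply.

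(II) Each step consists of polynomial multiplication and linear algebra on polynomials of degree at most $2k_0$ in $d$ variables. That space has dimension $\binom{d+2k_0}{2k_0}\le\binom{d+k_0}{k_0}^2$.

(III) The matrix $\operatorname{Cov}(x)-R$ has a spectral gap after its $d$th eigenvalue. After an orthogonal change of whitened coordinates, the empirical whitening matrix is therefore $W+O_p(N^{-1/2})$. Such a change does not affect the separating vectors.

The population algorithm tests finitely many harmonic components. Each is a polynomial in $W$ and finitely many moments of $x$, so each is estimated with error $O_p(N^{-1/2})$. With probability tending to one, the threshold classifies all of them correctly. The empirical contrast then differs from $C_h$ by $O_p(N^{-1/2})$ in the $C^2$ norm.

Choose small caps around the points $\pm v_i$ on which the Hessian of $C_h$ is uniformly negative definite. Outside these caps, Lemma 4 and compactness give a positive lower bound on the larger of the gradient norm and the top Hessian eigenvalue. A sufficiently small $C^2$ perturbation therefore has no local maximum outside the caps and exactly one in each. By strong concavity, its displacement is at most a constant times the size of the perturbation. ∎
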